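# The Price of Convergence and Manifold Identification in Nonconvex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast a training algorithm can be if its iterates must converge, or must settle on the structure induced by a regularizer. Approximate stationary points can be found at dimension-free rates, whereas identification theorems for nonconvex training typically assume that the iterates converge to a nondegenerate point. We prove that no algorithm can turn these assumptions into unconditional guarantees and keep such a rate. For objectives on $\mathbb R^d$ with Lipschitz gradient, algorithms with convergent iterates have complexity $\varepsilon^{-(d+1)/2+o(1)}$ with stochastic gradients and $\varepsilon^{-(d-1)/2+o(1)}$ with exact ones. If the sparsity pattern of an $\ell_1$-regularized problem must also be identified, the exponents become $d+1$ and $d-1$, even when the stationary point is unique. We give matching upper and lower exponents for every order of smoothness and for group-LASSO regularizers. The lower bounds cover all randomized algorithms with local oracles, and the hard objectives are population risks of a single neuron.

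## 1 Introduction

Regularization is a standard way to obtain neural networks with a prescribed structure, such as group sparsity. The regularizer creates this structure at stationary points, but training stops at an iterate. One therefore wants the iterates to converge and to have the structure of their limit after finitely many steps. This property is called manifold identification (Lewis, 2002; Hare and Lewis, 2004). For stochastic methods it has been obtained through dual averaging and variance reduction (Lee and Wright, 2012; Poon et al., 2018).

Huang and Lee (2022) brought this theory to deep learning. To account for data augmentation, they studied the infinite-sum problem
$$
\min_{W\in\mathbb R^d}\ F(W):=f(W)+\psi(W),\qquad f(W):=\mathbb E_\xi[f_\xi(W)], \tag{1}
$$
with smooth nonconvex losses. Their algorithm RMDA identifies the active manifold on the event that its iterates converge to a nondegenerate point. This leaves a basic question. Does any efficient algorithm converge and identify on every smooth instance of (1)?

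Convergence is known under Łojasiewicz-type or definability assumptions (Absil et al., 2005; Attouch et al., 2013; Tadić, 2015; Lai and Song, 2025), which an expectation need not inherit from its integrand. Without them, particular methods can fail to converge (Curry, 1944; Absil et al., 2005; Bolte and Pauwels, 2022). Those examples do not exclude a better method. Without nondegeneracy, one can confine the iterates to a range of structures (Fadili et al., 2018) or exploit convexity (Díaz et al., 2026). The known oracle lower bounds (Carmon et al., 2020; Arjevani et al., 2023) concern a single approximate stationary point. They give the dimension-free complexities $\varepsilon^{-2}$ and $\varepsilon^{-4}$.

We answer the question negatively and compute the cost of each guarantee. Let $f$ be $p$ times continuously differentiable, and let $m$ be the largest dimension of an active manifold other than $\mathbb R^d$. The best exponent $\beta$ in a rate $k^{-1/\beta}$ after $k$ queries, or equivalently in a complexity $\varepsilon^{-\beta}$, is $\beta_{\rm conv}$ for convergent algorithms. It is $\max\{\beta_{\rm conv},\beta_{\rm id}\}$ for algorithms that also identify the manifold.

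**Table 1: The optimal exponents.**

| Oracle | $\beta_{\rm conv}$ | $\beta_{\rm id}$ |
|---|---|---|
| Exact | $(d-1)/p$ | $m/(p-1)$ |
| Stochastic | $2+(d-3)/p$ | $2+m/(p-1)$ |

The hard objective is a family of nested valleys whose floors tilt alternately left and right. An algorithm that needs a small gradient must either move to the low end of the current valley or locate the next one, which is hidden. A fast algorithm has no time to search, so it changes ends infinitely often.

Our contributions are the following.

- ***A lower bound for convergence***: One distribution over smooth objectives prevents every algorithm faster than $k^{-1/\beta_{\rm conv}}$ from converging. All stationary points of these objectives are nondegenerate global minimizers.
- ***A lower bound for identification***: Every algorithm faster than $k^{-1/\beta_{\rm id}}$ can be made to change its sparsity pattern infinitely often, even when there is only one stationary point.
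- ***A matching algorithm***: We attain both exponents without convexity, nondegeneracy, isolated solutions or a Łojasiewicz inequality.
- ***The value of variance reduction***: For $p=2$ and $d\ge5$, two gradient evaluations per sample give the exponents of the exact oracle. No variance reduction scheme can do better.

The closest work on the algorithmic side is the trapping technique of Vavasis (1993), Bubeck and Mikulincer (2020), and Hollender and Zampetakis (2023). The last finds one $\varepsilon$-stationary point with $O(\varepsilon^{-(d-1)/2})$ exact queries, and Zhou et al. (2026) study trapping under higher smoothness. Our subroutine adapts this technique, and our lower bound shows that its exponent is optimal among convergent algorithms. Hiding a bump among many cells is classical in global optimization (Nemirovski and Yudin, 1983), and combining infinitely many scales in one instance follows Antos and Lugosi (1998). The additional difficulty here is that every other point must be made nonstationary without revealing the bump.

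## 2 Algorithm

We use the group-LASSO regularizer
$$
\psi(W)=\sum_{g\in\mathcal G}\lambda_g\|W_{\mathcal I_g}\|,\qquad \lambda_g>0,
$$
with disjoint nonempty index sets. This includes the $\ell_1$ norm and, for $\mathcal G=\emptyset$, unregularized training. The *pattern* and the *residual* of $W$ are
$$
Z(W):=\{g: W_{\mathcal I_g}=0\},\qquad r(W):=\operatorname{dist}\big(0,\nabla f(W)+\partial\psi(W)\big).
$$
The residual is lower semicontinuous, and its zeros are the stationary points. For $Z\subseteq\mathcal G$, let $\mathcal M_Z:=\{W: Z\subseteq Z(W)\}$. If $\mathcal G\ne\emptyset$, then $m=d-\min_g|\mathcal I_g|$. Otherwise we set $\beta_{\rm id}=0$. Throughout, $d\ge3$, $p\ge2$ is an integer, and $m\ge2$ whenever it is defined.

**Assumption 1.** The function $f$ is $C^p$, and its derivatives of orders $2,\dots,p$ are bounded. The objective $F$ has a global minimizer in a known cube $X=[-R,R]^d$.

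The *exact oracle* returns $f(W)$ and $\nabla f(W)$. The *stochastic oracle* draws a fresh sample and returns an unbiased estimate of $\nabla f(W)$ with variance at most $\sigma^2$. The regularizer is known, and we count only oracle queries.

The algorithm runs in stages $\ell=1,2,\dots$ with accuracy $\varepsilon=2^{-\ell}$. To make consistent choices across stages, fix a continuous surjection $\Gamma:[0,\infty)\to\mathbb R^d$. For a nonempty compact set $S$, let $\operatorname{first}(S)$ be the point at which $\Gamma$ first meets $S$. This is a geometric form of the leftmost-path rule of computability theory.

Enumerate all pairs $(U,u)$ in which $U\subseteq2X$ is an axis-parallel cube with rational vertices and $u$ is a rational interior point of $U$. Write $U/2$ for the concentric cube of half the side, and put $A(U,u):=\{u\}\cup\partial(U/2)$. Lemma 1 below supplies all the estimates used in the following procedures.

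> **Subroutine Trap$(U,u,\ell)$**
>
> 1. Set $Q_0=U$, and write $\rho_i$ for the side of $Q_i$. Estimate $F-F(u)$ on $A(U,u)$ within $\varepsilon\rho_0$, and let $x_0$ minimize the estimate. Set $G_0=F+\ell\varepsilon\|\cdot-x_0\|$.
> 2. For $i=0,1,\dots$, while $\rho_i>\varepsilon^2$:
>    - Let $H_i$ be the union of the $2d$ sections of $Q_i$ at one quarter and three quarters of each side. Estimate $G_i-G_i(x_i)$ on $H_i$ within $\varepsilon\rho_i$.
>    - If the smallest estimate is below $-\varepsilon\rho_i$, let $x_{i+1}$ attain it. Otherwise let $x_{i+1}=x_i$.
>    - In each coordinate, keep the lower three quarters of $Q_i$ if $x_{i+1}$ is in the lower half, and the upper three quarters otherwise. This gives $Q_{i+1}$.
>    - Set $G_{i+1}=G_i+9\varepsilon\|\cdot-x_{i+1}\|$.
> 3. At the final index $i$, obtain $\hat g$ within $\varepsilon$ of $\nabla f(x_i)$. Return a point $W\in Q_i$ with $\operatorname{dist}(0,\hat g+\partial\psi(W))\le\ell^2\varepsilon$, if there is one.

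> **Algorithm 1, stage $\ell$**
>
> 1. For each nonempty $Z\subseteq\mathcal G$, obtain a continuous $\hat g$ within $\varepsilon$ of $\nabla f$ on $X\cap\mathcal M_Z$. Let
> $$S_Z=\{W\in X\cap\mathcal M_Z:\operatorname{dist}(0,\hat g(W)+\partial\psi(W))\le\varepsilon\}.$$
> Scan the sets $Z$ in a fixed order of nonincreasing cardinality. At the first nonempty $S_Z$, report $\operatorname{first}(S_Z)$ and end the stage.
> 2. Obtain a continuous $\hat F$ within $1/\ell$ of $F-f(0)$ on $X$. Set the anchor to $\operatorname{first}(\{W\in X:\hat F(W)\le\min_X\hat F+2/\ell\})$.
> 3. Run Trap on the first $\ell$ pairs. Report the returned point nearest to the anchor, if any point is returned.

The iterate $W^k$ is the last point reported within $k$ queries, or the origin before the first report. The algorithm serves to establish the optimal exponents and is not meant for large models.

## 3 Analysis

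We first specify the algorithms and the guarantees under consideration.

**Definition 1.** An *algorithm* chooses its $k$-th query measurably from a random seed and the previous answers. After receiving the answer, it chooses an iterate $W^k$ in the same way.

Queries need not be iterates, and memory and computation are unrestricted. In the lower bounds, the exact oracle may even return the germ of $f$ at the query. The stochastic oracle there is generated by $f_\xi=f+\langle\xi,\cdot\rangle$ with $\xi\sim N(0,\sigma^2I/d)$ and $\sigma>0$.

**Definition 2.** A sequence *identifies the active manifold* if it converges to a stationary point $W^*$ and $Z(W^k)=Z(W^*)$ for all large $k$. A stationary point is *nondegenerate* if $-\nabla f(W^*)\in\operatorname{relint}\partial\psi(W^*)$.

### 3.1 Theoretical Results

All proofs are in Appendix A. We write $\tilde O$ for bounds up to a polynomial in $\ell$. The first lemma gives the cost of the estimates.

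**Lemma 1.** *Under Assumption 1, for all large $\ell$, each of the following tasks can be performed with failure probability at most $2^{-\ell}$. The estimates are continuous, and neither $\sigma$ nor the derivative bounds need be known.*

1. *Estimate $\nabla f$ within $\varepsilon$ on $X\cap\mathcal M_Z$, where $Z\neq\emptyset$, using $\tilde O(\varepsilon^{-\beta_{\rm id}})$ queries.*
2. *Given an axis-parallel cube $Q\subseteq2X$ of side $\rho$ and $x\in Q$, estimate $f-f(x)$ within $\varepsilon\rho$ on an axis-parallel hyperplane section of $Q$, and $\nabla f(x)$ within $\varepsilon$, using $\tilde O(\varepsilon^{-\beta_{\rm conv}})$ queries. The bounds are uniform in $Q$, $x$ and the section.*
3. *Estimate $f-f(0)$ within $1/\ell$ on $X$, using $\tilde O(1)$ queries.*

Call $(U,u)$ a *trap* if $\min_{A(U,u)}F\le\min_{\partial U}F$. Traps exist near minimizers even when these are not isolated.

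**Lemma 2.** *Under Assumption 1, every neighborhood of a global minimizer in $X$ contains the cube of a trap. Suppose all estimates meet their tolerances. For all large $\ell$, every point returned by Trap has residual at most $(\ell^2+2)\varepsilon$. For each fixed trap, a point is returned for all large $\ell$.*

These lemmas yield unconditional identification.

**Theorem 1.** *Under Assumption 1, with either oracle, Algorithm 1 almost surely identifies the active manifold and satisfies*
$$
k^\alpha r(W^k)\to0\qquad\text{for every }\alpha<1/\max\{\beta_{\rm conv},\beta_{\rm id}\}.
$$
*If step 1 is omitted, the iterates almost surely converge to a global minimizer, and the same limit holds for every $\alpha<1/\beta_{\rm conv}$.*

Our main results show that neither exponent can be improved. Given times $k_j$, call a run *$\beta$-slow* if
$$
\limsup_{j\to\infty}\ k_j^{\alpha}\,r(W^{k_j})=\infty\qquad\text{for every }\alpha>1/\beta. \tag{2}
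$$

**Theorem 2.** *For every $\psi$ as above, there are a random function $f$ and, for each oracle, deterministic times $k_j\ge2^j$ with the following properties.*

1. *Every realization satisfies Assumption 1 with $R=6$ and common derivative bounds, and $F$ is coercive.*
2. *The stationary points form a line segment. All of them are nondegenerate global minimizers.*
3. *For every algorithm, almost surely, either $(W^k)$ does not converge or the run is $\beta_{\rm conv}$-slow.*

**Theorem 3.** *If $\mathcal G\ne\emptyset$, there are a random function $f$ and times $k_j\ge 2^j$ as in Theorem 2 such that property 1 holds, together with the following.*

2. *The objective has exactly one stationary point, which is its global minimizer.*
3. *For every algorithm, almost surely, either $Z(W^k)$ changes infinitely often or the run is $\beta_{\rm id}$-slow.*

*In both theorems, for the exact oracle, $r(W^{k_j})$ in (2) can be replaced by $\min_{1\le k\le k_j}r(W^k)$.*

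The distributions do not depend on the algorithm. By Fubini's theorem, any given algorithm obeys these alternatives on almost every fixed realization of $f$. Guarantees in expectation are covered too. If $\mathbb E\,r(W^k)=O(k^{-\alpha'})$ on a fixed instance and $\alpha'>\alpha>1/\beta$, then $\sum_j k_j^\alpha\,\mathbb E\,r(W^{k_j})<\infty$, so the run is almost surely not $\beta$-slow.

Finite smoothness is necessary for these conclusions. If Assumption 1 holds for all $p$, then for each $\alpha<1/2$, Theorem 1 with a large $p$ gives identification at rate $k^{-\alpha}$ from stochastic gradients.

Finally, we determine what variance reduction can gain.

**Corollary 1.** *Let $p=2$ and $d\ge5$. Suppose that, in addition to the variance bound, the sample gradients have a common Lipschitz constant and each may be evaluated at two points. Then the optimal exponents are those of the exact oracle: $\beta_{\rm conv}=(d-1)/2$ and $\beta_{\rm id}=m$.*

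## 4 Applications in Deep Learning

We discuss two consequences for training. The proofs are in Appendix B.

### 4.1 Structured Sparsity

Take $p=2$ and the $\ell_1$ norm. A method whose best residual is $O(k^{-1/2})$, as for the proximal gradient method, cannot guarantee convergence when $d\ge6$ or a stable pattern when $d\ge4$. For stochastic methods whose reported iterates have the rate $k^{-1/4}$, the thresholds are $d\ge8$ and $d\ge4$.

The results also apply to RMDA under any learning rate and momentum schedule, since the exact oracle can simulate the Gaussian one. On the instances of Theorem 2, almost surely on the event that RMDA converges, its best residual is not $O(k^{-\alpha})$ for any $\alpha>2/(d-1)$.

A dimension-free guarantee survives if we assume nondegeneracy and stop asking for convergence. The following consequence of standard descent and connectedness arguments complements the lower bounds.

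**Proposition 1.** *Let $\nabla f$ be $L$-Lipschitz and $F$ coercive. Let $x_{i+1}=\operatorname{prox}_{\psi/L}(x_i-g_i/L)$, where $g_i$ averages $\lceil i\log^2(i+1)\rceil$ stochastic gradients at $x_i$. Almost surely, the best residual after $k$ queries is $O(k^{-1/4}\log^{1/2}k)$. If all accumulation points are nondegenerate, they share one pattern, and $x_i$ has this pattern for all large $i$.*

### 4.2 Infinite-Sum Training

With finitely many semialgebraic smooth losses, bounded proximal gradient sequences with a sufficiently small constant step converge (Attouch et al., 2013). Passing to an expectation removes this protection even for one neuron.

**Proposition 2.** *The functions in Theorems 2 and 3 can be chosen to have the form*
$$
f(W)=\kappa\,\mathbb E_{(a,b,z)}\big[z\,\operatorname{ReLU}(\langle a,W\rangle+b)^2\big]\qquad\text{for all }W,
$$
*where $\kappa>0$, $z\in\{-1,1\}$ and $\|(a,b)\|=1$.*

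Thus the sample loss can be semialgebraic with Lipschitz gradient, and the data can be bounded. The proposition concerns the objectives only. The query bounds refer to the oracles of Section 3, and do not apply to a learner who reads these data and searches offline.

## 5 Conclusions

We found the optimal query exponents for convergence and for manifold identification in smooth nonconvex optimization with group-LASSO regularization. Both grow linearly with the dimension, even with exact gradients. An identification theorem with a dimension-free rate must therefore use more than finite smoothness of the objective, whatever the algorithm. These are asymptotic worst-case results, and they leave open how often such behavior occurs on real data.

## References

- P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.
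- A. Antos, G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning*, 1998.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- H. Attouch, J. Bolte, B. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 2013.
- J. Bolte, E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, 2022.
- S. Bubeck, D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- H. Curry. The method of steepest descent for non-linear minimization problems. *Quart. Appl. Math.*, 1944.
- M. Díaz, P. Izquierdo Lehmann, H. Lu, J. Yang. Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436, 2026.
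- J. Fadili, J. Malick, G. Peyré. Sensitivity analysis for mirror-stratifiable convex functions. *SIAM J. Optim.*, 2018.
- W. Hare, A. Lewis. Identifying active constraints via partial smoothness and prox-regularity. *J. Convex Anal.*, 2004.
- S. Helgason. *The Radon Transform*, 2nd ed. Birkhäuser, 1999.
- A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.
- Z.-S. Huang, C.-p. Lee. Training structured neural networks through manifold identification and variance reduction. *ICLR*, 2022. arXiv:2112.02612.
- L. Lai, M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.
- S. Lee, S. Wright. Manifold identification in dual averaging for regularized stochastic online learning. *JMLR*, 2012.
- A. Lewis. Active sets, nonsmoothness, and sensitivity. *SIAM J. Optim.*, 2002.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
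- G. Ongie, R. Willett, D. Soudry, N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.
- C. Poon, J. Liang, C.-B. Schönlieb. Local convergence properties of SAGA/Prox-SVRG and acceleration. *ICML*, 2018.
- V. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.*, 2015.
- S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
- H. Zhou, M. Sugiyama, T. Suzuki. Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791, 2026.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

We use two standard facts.

- Continuous piecewise tensor-product Lagrange interpolation of degree $p$ on a grid of mesh $w$ amplifies data errors by at most a constant. Its error is $O(w^q)$ for functions with bounded $q$-th derivatives, $q\le p$, since it reproduces their local Taylor polynomials of degree $q-1$.
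- If a scalar variable has variance at most $V$, the median of $\ell^2$ independent means of $\lceil4V/\eta^2\rceil$ copies errs by more than $\eta$ with probability at most $e^{-\ell^2/8}$.

We apply the second fact coordinatewise. All grids below have $2^{O(\ell)}$ points, so a union bound gives the stated failure probability. An extra factor $\ell$ in the batch size eventually covers every unknown constant.

For part 1, take $w\asymp(\varepsilon/\ell)^{1/(p-1)}$, estimate $\nabla f$ within $\varepsilon/\ell$ at the $O(w^{-m})$ grid points, and interpolate. The error is $O(\varepsilon/\ell)$, which is eventually below $\varepsilon$. Each point costs one exact query or $\tilde O(\varepsilon^{-2})$ stochastic queries. This also covers the single gradient in part 2.

Write $\mathsf g(W)$ for an answer of the stochastic oracle. If $\upsilon$ is uniform on $[0,1]$, then $\langle\mathsf g(\upsilon W),W\rangle$ is unbiased for $f(W)-f(0)$. Part 3 follows with mesh and accuracy $\ell^{-2}$.

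For part 2, replace $f$ by $(f(x+\rho\,\cdot)-f(x))/\rho$. Its derivatives of orders $1,\dots,p$ are uniformly bounded on the region used below. We may thus assume $\rho=1$, $x=0$ and $f(0)=0$. The section $A$ is a unit cube of dimension $n=d-1\ge2$. Take $w\asymp(\varepsilon/\ell)^{1/p}$. It suffices to estimate $f$ within $O(\varepsilon/\ell)$ on a grid of mesh $w$ in $A$. The exact oracle does so with $O(w^{-n})$ queries.

For the stochastic oracle, identify the directions of $A$ with $\mathbb R^n$. Choose a smooth kernel $K$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,p-1$. Put $f_s(a)=\int f(a+sv)K(v)\,dv$. Taylor's theorem gives $|f_w-f|=O(w^p)$. Differentiating in $s$ and integrating gives
$$
f_1(a)-f_w(a)=\int\langle\nabla f(a+v),J(v)\rangle\,dv,\qquad J(v):=\int_w^1s^{-n-1}\,v\,K(v/s)\,ds.
$$
The field $J$ is supported in the unit ball and satisfies $\|J(v)\|\le C\max\{w,\|v\|\}^{1-n}$. Hence $\int\|J\|^2=\tilde O(w^{2-n})$.

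Draw $z$ uniformly from the $n$-cube of side $3$ concentric with $A$. For every $a\in A$,
$$
3^n\big[\langle\mathsf g(\upsilon z),z\rangle K(z-a)-\langle\mathsf g(z),J(z-a)\rangle\big]
$$
has mean $f_w(a)$ and variance $\tilde O(w^{2-n})$. The same two queries serve all grid points. The total cost is therefore $\tilde O(\varepsilon^{-2}w^{2-n})=\tilde O(\varepsilon^{-2-(d-3)/p})$. ∎

### A.2 Proof of Lemma 2

Let $W^*\in X$ be a global minimizer, and take a small rational cube $Q$ with $W^*$ in its interior. If $\partial Q$ contains a global minimizer, the concentric cube of twice the side, paired with its center, is a trap. Otherwise $F(W^*)<\min_{\partial Q}F$, and $(Q,u)$ is a trap for every rational $u$ close enough to $W^*$.

Fix a trap. We show by induction that, for large $\ell$,
$$
x_i\in Q_i\quad\text{and}\quad G_i(x_i)<\min_{\partial Q_i}G_i. \tag{3}
$$
Initially $F(x_0)\le\min_{\partial U}F+2\varepsilon\rho_0$. On $\partial U$ the added penalty is at least $\ell\varepsilon\operatorname{dist}(A(U,u),\partial U)$, which eventually exceeds $2\varepsilon\rho_0$.

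Either choice of $x_{i+1}$ satisfies
$$
G_i(x_{i+1})\le G_i(x_i),\qquad G_i(x_{i+1})\le\min_{H_i}G_i+2\varepsilon\rho_i.
$$
The first inequality preserves (3) on faces contained in $\partial Q_i$. Every other face of $Q_{i+1}$ lies in $H_i$, at distance at least $\rho_i/4$ from $x_{i+1}$. The new penalty there is at least $9\varepsilon\rho_i/4>2\varepsilon\rho_i$. This proves (3).

The loop has $O(\ell)$ rounds. By (3), the final $G_i$ has an interior minimizer on $Q_i$. Since $G_i-F$ is convex and $O(\ell\varepsilon)$-Lipschitz, that point has residual $O(\ell\varepsilon)$.

The final cube has side at most $\varepsilon^2$, so $\|\hat g-\nabla f\|\le2\varepsilon$ throughout it for large $\ell$. The interior minimizer therefore passes the last test. The same gradient bound holds for every pair, and shows that every returned point has residual at most $(\ell^2+2)\varepsilon$. ∎

### A.3 Proof of Theorem 1

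Stage $\ell$ performs $O(\ell^2)$ estimation tasks. By Lemma 1 and the Borel–Cantelli lemma, almost surely all estimates are accurate from some stage on. We work on this event.

We first record a property of the selection rule. Suppose compact sets $S_\ell\subseteq X$ eventually contain a nonempty compact set $S$, and every accumulation point of a sequence chosen from them lies in $S$. Then
$$
\operatorname{first}(S_\ell)\to\operatorname{first}(S). \tag{4}
$$
Indeed, the hitting times of $S_\ell$ are eventually at most the hitting time $s^*$ of $S$. Any accumulation point $s$ of these times has $\Gamma(s)\in S$, so $s=s^*$.

If $X\cap\mathcal M_Z$ contains no stationary point, then $r$ has a positive minimum on it, and $S_Z$ is eventually empty. Otherwise $S_Z$ contains all its stationary points, and $r\le2\varepsilon$ on $S_Z$.

Suppose the second case occurs for some nonempty $Z$. Step 1 eventually always selects the first such $Z$. By (4), its reports converge to a stationary point $W^*\in X\cap\mathcal M_Z$. Maximality of $|Z|$ gives $Z(W^*)=Z$. The reports lie in $\mathcal M_Z$, and convergence makes their other groups nonzero eventually. Hence the manifold is identified.

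Now suppose there is no such $Z$, or step 1 is omitted. The set in step 2 contains all global minimizers in $X$, and $F\le\min F+4/\ell$ on it. By (4), the anchors converge to a global minimizer $W^*\in X$. By Lemma 2, each neighborhood of $W^*$ contains a returned point at every late stage. The reports therefore converge to $W^*$. If there is no such $Z$, then $Z(W^*)=\emptyset$, and identification follows from convergence.

Let $\beta=\max\{\beta_{\rm conv},\beta_{\rm id}\}$, or $\beta=\beta_{\rm conv}$ if step 1 is omitted. The report of stage $\ell$ has residual $\tilde O(2^{-\ell})$, and stage $\ell+1$ ends within $\tilde O(2^{\beta\ell})$ queries. This proves the rate. ∎

### A.4 Proofs of Theorems 2 and 3

We treat Theorem 2 as **case C** and Theorem 3 as **case I**.

#### Construction

Split the variables into a block $t$ and a block $y\in\mathbb R^n$.

- In case C, $t$ is one coordinate, $n=d-1$, and $\psi_0=0$.
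- In case I, $t$ is a smallest group, $\lambda$ is its weight, $n=m$, and $\psi_0=\lambda\|t\|$.

Let all coordinates of $\bar W$ be $5$, except that its $t$-block is zero in case I. From now on we write $W-\bar W=(t,y)$.

The function $\psi_1=\psi-\psi_0$ is Lipschitz, and is smooth at distance less than $5$ from $\bar W$. Take a smooth cutoff $\zeta$ with values in $[0,1]$, equal to $1$ within distance $3$ of $\bar W$ and to $0$ beyond distance $4$. Choose $\Lambda$ so that every element of $\partial\psi_1(W)-\nabla(\zeta\psi_1)(W)$, for every $W$, has norm at most $\Lambda-2$.

Fix three smooth scalar functions:

- $\omega$ vanishes on $[0,1]$, has positive derivative on $(1,\infty)$, and equals $\Lambda s^2$ for $s\ge2$.
- $\chi$ is nondecreasing, vanishes on $[0,1/2]$, and equals $1$ on $[1,\infty)$.
- $h\ge0$ has compact support and satisfies $h'=1$ on $[-2,2]$.

Set $D_0(y)=\omega(4\|y\|)$, $\tau_0=1$, and
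$$
b(t)=\begin{cases}\omega(|t|)&\text{in case C},\\ \omega(\|t\|)+\lambda(\|t\|-t_1)+\|t\|^2/2&\text{in case I}.\end{cases}
$$

*The valleys.* Start with $c_0=0$ and $w_0=1$. Given a width $w_j\le w_{j-1}/100$, the *candidates* of level $j$ are the points of $c_{j-1}+5w_j\mathbb Z^n$ within distance $w_{j-1}/8$ of $c_{j-1}$. Let $M_j$ be their number, and draw $c_j$ uniformly among them. With $B$ denoting closed balls, put
$$
B_j=B(c_j,w_j),\qquad I_j=B(c_j,w_j/4),\qquad \chi_j(y)=\chi(\|y-c_j\|/w_j).
$$
The balls of radius $2w_j$ about the candidates are disjoint and lie in the interior of $I_{j-1}$. The balls $I_j$ shrink to a point $c_\infty$. Let $s_j=1$ in case C and $s_j=w_j$ in case I. Define
$$
a_j(t)=2^{-j}w_j^p\,h\big((-1)^jt_1/s_j\big),\qquad \varepsilon_j=2^{-j}w_j^p/s_j.
$$

*The drains.* We next build a function $D_j$ that removes stationary points outside the new valley while concealing $c_j$.

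Choose a set $Y\subset B(c_{j-1},w_{j-1}/8)$ of $N=2^jM_j^2$ points, disjoint from the candidates, such that no three points of $Y\cup\{c\}$ are collinear for any candidate $c$. This is possible because $n\ge2$. Take $\eta>0$ smaller than $w_j$ and than half the smallest distance in $Y$.

Let $T(z,z')$ be the closed $\delta$-neighborhood of the segment $[z,z']$. Choose $\delta\in(0,\eta)$ so small that, whenever $z'$ belongs to $Y$ or is a candidate,
$$
\text{the sets }\ T(z,z')\setminus B(z',\eta),\quad z\in Y,\quad\text{are pairwise disjoint.} \tag{5}
$$
All these choices are fixed up to translation by $c_{j-1}$.

Write $M=M_j$. Let $z_0=c_{j-1}$ and $z_{M+1}=c_j$, and draw $z_1,\dots,z_M$ independently and uniformly from $Y$. Let $\Phi_l$ be a smooth diffeomorphism that translates $B(z_l,\delta/2)$ onto $B(z_{l-1},\delta/2)$ and is the identity outside $T_l:=T(z_{l-1},z_l)$. One can take the time-one flow of the constant field $z_{l-1}-z_l$ times a cutoff equal to $1$ within distance $\delta/2$ of the segment.

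Let $\Psi$ be a smooth radial diffeomorphism about $c_j$ that scales $B_j$ by $\delta/(2w_j)$ and is the identity outside $B(c_j,2w_j)$. Let $\theta$ be smooth, zero on $[0,\delta/8]$, with positive derivative on $(\delta/8,w_{j-1}/2)$, and equal to $1$ afterwards. Define
$$
D_j(y)=\theta\big(\|\Phi_1\circ\cdots\circ\Phi_{M+1}\circ\Psi(y)-z_0\|\big).
$$
The composite map is the identity outside $I_{j-1}$. It maps $B_j$ onto $B(z_0,\delta/2)$ by a scaling and a translation. Consequently:

- **(D1)** Outside $I_{j-1}$, $D_j$ is a nondecreasing function of $\|y-c_{j-1}\|$. It equals $1$ when this distance is at least $w_{j-1}/2$.
- **(D2)** On $B_j$, $D_j$ is a nondecreasing function of $\|y-c_j\|$. It vanishes on $I_j$.
- **(D3)** The gradient of $D_j$ is nonzero on $I_{j-1}\setminus I_j$.

*The objective.* Define
$$
F=b(t)+D_0(y)+S(t,y)+(1-\zeta)\psi_1,\qquad S=\sum_{j\ge1}\big[a_j(t)\chi_j(y)+\tau_jD_j(y)\big], \tag{6}
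$$
and set $f=F-\psi$. Put $P_j=a_j(\chi_j-1)+\tau_j(D_j-1)$. Then $f-\sum_jP_j$ is deterministic, and $P_j$ vanishes when $\|y-c_{j-1}\|\ge w_{j-1}/2$.

We choose $w_1,\tau_1,w_2,\tau_2,\dots$ in this order, positive and deterministic. There are finitely many configurations of the first $j$ levels. Let $\gamma_j$ be the infimum, over these configurations and over $\|y-c_j\|\ge w_j/2$, of $\|\nabla\sum_{i\le j}\tau_iD_i(y)\|$.

This number is positive. On $I_{i-1}\setminus I_i$, with $I_{-1}=\mathbb R^n$, only $D_i$ and $D_{i+1}$ can have nonzero gradients. The first gradient is nonzero, and wherever the second is nonzero both point radially away from $c_i$. Continuity and the growth of $\nabla D_0$ give $\gamma_j>0$.

We take each parameter small enough that, for every $j\ge1$,

- **(P1)** $w_j\le2^{-j^2}$ and $\max\{8^j,w_j^{-n+1/j}\}\le M_j\le w_j^{-n}$;
- **(P2)** $\varepsilon_j\le\gamma_{j-1}$ and $\|h'\|_\infty\sum_{i>j}\varepsilon_i\le\varepsilon_j/4$;
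- **(P3)** $\|\tau_jD_j\|_{C^p}\le2^{-j}$ and $\|\nabla S\|_\infty\le1$;
- **(P4)** $\|\nabla(\tau_jD_j+\sum_{i>j}P_i)\|_\infty\le w_j^{p-1}M_j^{-1/2}$.

These requirements are compatible. We have $M_j\asymp(w_{j-1}/w_j)^n$. The valley terms of level $i$ have gradient $O(w_i^{p-1})$, and $\tau_i$ is chosen after the finitely many possible drains are fixed. Giving each tail sum a geometric budget places only finitely many positive upper bounds on each parameter.

The $C^p$ norm of $a_j\chi_j$ is $O(2^{-j})$. Hence $f=(b-\psi_0)+D_0+S-\zeta\psi_1$ is $C^p$, with common bounds on its derivatives of orders $2,\dots,p$. All terms of (6) are nonnegative, and $F$ is coercive.

#### Points with small residual

**Lemma 3.** *The stationary set is $[-1,1]\times\{c_\infty\}$ in case C and $\{(0,c_\infty)\}$ in case I, and $F=0$ on it. For all large $j$, if $y\notin B_j$ and $r(W)<\varepsilon_j/2$, then:*

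- *in case C, $(-1)^jt<-1$;*
- *in case I, $t=0$ when $j$ is even, and $t\ne0$ when $j$ is odd.*

*Proof.* If $\|t\|\ge2$, every subgradient has component at least $1$ along $t/\|t\|$, by (P3) and the choice of $\Lambda$. The same holds for $y$. We may thus assume $\|t\|,\|y\|<2$, where the last term of (6) vanishes.

On $I_{i-1}\setminus I_i$, the only valley term with a nonzero $y$-gradient is $a_i\chi_i$. That gradient vanishes outside $B_i$. Inside $B_i$ it points away from $c_i$, because $a_i\ge0$, and so do the gradients of the drains. Therefore
$$
\|\nabla_yF\|\ge\Big\|\nabla\sum_{i\ge0}\tau_iD_i\Big\|>0\qquad\text{for }y\ne c_\infty. \tag{7}
$$
At $y=c_\infty$, all $\chi_j$ and $D_j$ vanish together with their gradients. Stationarity there means $0\in\partial b(t)$, which gives the stated sets.

Suppose now that $y\notin B_j$ and $r(W)<\varepsilon_j/2$. By (7), (D1) and (P2), we have $\|y-c_{j-1}\|<w_{j-1}/2$. Thus $\chi_i(y)=0$ for $i<j$ and $\chi_i(y)=1$ for $i\ge j$. The subdifferential in $t$ is
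$$
\partial b(t)+\mu e_1,\qquad\text{where}\quad\big|\mu-(-1)^j\varepsilon_jh'\big((-1)^jt_1/s_j\big)\big|\le\varepsilon_j/4.
$$

In case C, if $(-1)^jt\in[-1,2)$, then $(-1)^jb'(t)\ge0$ and $(-1)^j\mu\ge3\varepsilon_j/4$. This contradicts the residual bound.

In case I, if $t\ne0$, put $q=t_1/\|t\|$. The component of the gradient along $t/\|t\|$ is at least
$$
\|t\|+\lambda(1-q)+\mu q. \tag{8}
$$
Hence $\|t\|\le(\|h'\|_\infty+1)\varepsilon_j\le w_j$ for large $j$. Whether or not $t=0$, it follows that $(-1)^j\mu\in[3\varepsilon_j/4,5\varepsilon_j/4]$.

For large even $j$ we have $\mu\le\lambda$, so (8) is at least $\mu$. This excludes $t\ne0$. For odd $j$, the subdifferential at $t=0$ is the ball of radius $\lambda$ about $(\mu-\lambda)e_1$. Its distance from zero is $|\mu|$, which excludes $t=0$. ∎

Lemma 3 completes the proof of properties 1 and 2 in both theorems. In case C, $\psi$ is differentiable on the stationary segment, so these points are nondegenerate.

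#### The next valley stays hidden

Define
$$
k_j=\lfloor4^{-j}M_j\rfloor\ \text{ (exact oracle)},\qquad k_j=\lfloor4^{-j}M_jw_j^{2-2p}\rfloor\ \text{ (stochastic oracle)}.
$$
Both satisfy $k_j\ge2^j$. Write $W^k-\bar W=(t^k,y^k)$.

**Lemma 4.** *For every algorithm, $\mathbb P(y^{k_j}\in B_j)=O(2^{-j})$. For the exact oracle, the same bound holds for the event that $y^k\in B_j$ for some $k\le k_j$.*

*Proof.* Condition on the first $j-1$ levels. They determine $f^0:=f-\sum_{i\ge j}P_i$.

*Exact oracle.* Consider a reference run with the same seed, in which query $i\le k_j$ is answered with the germ of
$$
f^0+\tau_j\big[\theta(\|\Phi_1\circ\cdots\circ\Phi_i(y)-z_0\|)-1\big].
$$
This run is independent of $c_j$. Its $i$-th query depends only on the seed and on $z_1,\dots,z_{i-1}$.

Suppose the $y$-part of that query lies outside $B(c_j,2w_j)$ and outside every $T_l$ with $l>i$. Near this point, $\Psi$ and those $\Phi_l$ are the identity, $\chi_j=1$, and all later levels $P_{j+1},P_{j+2},\dots$ vanish. The reference answer is then the true answer. If this holds for all queries, the two runs coincide.

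The probability that some query or iterate of the reference run has its $y$-part in $B(c_j,2w_j)$ is at most $2k_j/M_j$.

For $l>i$, the pair $(z_{l-1},z_l)$ is independent of query $i$. By (5), the query lies in $T_l\setminus B(z_l,\eta)$ with probability at most $1/N$. If $l\le M$, it lies in $B(z_l,\eta)$ with probability at most $1/N$. If $l=M+1$, that ball is contained in $B(c_j,2w_j)$, which was already counted. The total probability is at most
$$
\frac{2k_j}{M_j}+\frac{2k_jM_j}{N}=O(2^{-j}).
$$

*Stochastic oracle.* Let $\mathbb P_0$ and $\mathbb P_f$ be the laws of the seed and the first $k_j$ answers under $f^0$ and $f$. For a candidate $c$, let $N_c$ count the queries with $y\in B(c,w_j)$.

The gradient of $a_j(\chi_j-1)$ is $O(w_j^{p-1})$ and vanishes for $y\notin B_j$. The rest of $\nabla f-\nabla f^0$ is bounded by (P4). The chain rule for relative entropy and the formula for Gaussian shifts give
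$$
\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_f)\le Cw_j^{2p-2}\big(\mathbb E_0N_{c_j}+k_j/M_j\big),
$$
with $C$ independent of $j$. Since $\sum_cN_c\le k_j$, the average of the right side over level $j$ and all later levels is at most $2C4^{-j}$. The average of $\mathbb P_0(y^{k_j}\in B_j)$ is at most $1/M_j$. Pinsker's and Jensen's inequalities now give
$$
\mathbb P(y^{k_j}\in B_j)\le1/M_j+\sqrt C\,2^{-j}.\qquad ∎
$$

#### Completion of the proofs

By Lemma 4 and the Borel–Cantelli lemma, almost surely $y^{k_j}\notin B_j$ for all large $j$.

In case C, suppose $W^k$ converges, and choose the parity of $j$ for which $(-1)^j\lim_kt^k\ge0$. In case I, suppose $Z(W^k)$ is eventually constant. Choose odd $j$ if $t^k=0$ eventually, and even $j$ otherwise. In either case, Lemma 3 gives
$$
r(W^{k_j})\ge\varepsilon_j/2\qquad\text{for all large }j\text{ of the chosen parity.} \tag{9}
$$

By (P1), $\log k_j/\log(1/w_j)$ tends to $n$ for the exact oracle and to $n+2p-2$ for the stochastic oracle. Also, $\log(1/\varepsilon_j)/\log(1/w_j)$ tends to $p$ in case C and to $p-1$ in case I. The four quotients of these limits are the entries $\beta$ of Table 1. Thus $\varepsilon_j=k_j^{-1/\beta+o(1)}$, and (9) implies (2).

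For the exact oracle, almost surely all of $y^1,\dots,y^{k_j}$ avoid $B_j$ for large $j$. The same argument gives an index $k_*$ such that $r(W^k)\ge\varepsilon_j/2$ whenever $k_*\le k\le k_j$ and $j$ is large with the chosen parity. The finitely many earlier iterates also avoid $B_j$, so they are nonstationary. Their residuals exceed $\varepsilon_j/2$ for large $j$. This proves the assertion about the best residual. ∎

### A.5 Proof of Corollary 1

The choice $f_\xi=f$ is admissible, so the lower bounds for the exact oracle apply. For the upper bounds, it suffices to prove parts 1 and 2 of Lemma 1 with the exact exponents. Both exponents are at least $2$, so they cover any cost $\tilde O(\varepsilon^{-2})$.

Rescale the relevant cube to unit size, and use dyadic grids of meshes $s=1,1/2,\dots,w$. The coarsest grid has $O(1)$ points and is handled pointwise as in Appendix A.1. Give every point $v$ of mesh $s<1$ a parent $v'$ of mesh $2s$ at distance $O(s)$. For $u\in[v',v]$, the difference $\nabla f_\xi(u)-\nabla f_\xi(v')$ is unbiased for $\nabla f(u)-\nabla f(v')$ and has norm $O(s)$.

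For part 1, take $w\asymp\varepsilon/\ell$ and estimate each gradient increment within $\varepsilon/\ell^2$. Summing along ancestors gives error $O(\varepsilon/\ell)$. Mesh $s$ costs $\tilde O(s^{2-m}\varepsilon^{-2})$, which is $\tilde O(\varepsilon^{-m})$ because $m\ge2$.

For part 2, take $w\asymp(\varepsilon/\ell)^{1/2}$ and estimate the gradient increments of mesh $s$ within $\varepsilon/(\ell^2s)$. A geometric sum shows that the gradients on that grid have error $O(\varepsilon/(\ell^2s))$. With $u$ uniform on $[v',v]$,
$$
f(v)-f(v')=\langle\nabla f(v'),v-v'\rangle+\mathbb E\langle\nabla f_\xi(u)-\nabla f_\xi(v'),v-v'\rangle.
$$
The last variable has size $O(s^2)$, and we estimate its mean within $\varepsilon/\ell^2$. Summing along ancestors again gives error $O(\varepsilon/\ell)$. Mesh $s$ costs $\tilde O(s^{5-d}\varepsilon^{-2})$, which is $\tilde O(\varepsilon^{-(d-1)/2})$ because $d\ge5$. Multilinear interpolation completes both tasks. ∎

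## Appendix B. Additional Discussions on Applications

### B.1 Proof of Proposition 1

Put $e_i=g_i-\nabla f(x_i)$ and $\Delta_i=x_{i+1}-x_i$. Since $-g_i-L\Delta_i\in\partial\psi(x_{i+1})$, convexity of $\psi$, smoothness of $f$ and Young's inequality give
$$
F(x_{i+1})\le F(x_i)-\tfrac L4\|\Delta_i\|^2+\tfrac1L\|e_i\|^2,\qquad r(x_{i+1})\le2L\|\Delta_i\|+\|e_i\|.
$$
The batch sizes ensure $\sum_i\mathbb E\|e_i\|^2<\infty$. Almost surely, therefore, the iterates are bounded and both $\sum_i\|\Delta_i\|^2$ and $\sum_ir(x_i)^2$ are finite. The best residual after $i$ steps is $O(i^{-1/2})$, and these steps use $\Theta(i^2\log^2i)$ queries. This gives the rate.

The accumulation set $\Omega$ is compact and consists of stationary points. It is connected because $\Delta_i\to0$.

Let $W^*\in\Omega$ be nondegenerate. Then $\|(\nabla f(W^*))_{\mathcal I_g}\|<\lambda_g$ for every $g\in Z(W^*)$. On a small neighborhood of $W^*$, the other groups remain nonzero, and making a group of $Z(W^*)$ nonzero forces the residual above a positive constant. Points of this neighborhood with smaller residual thus have pattern $Z(W^*)$.

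The pattern is therefore locally constant on $\Omega$, and hence constant. A finite cover of $\Omega$ by these neighborhoods, together with $r(x_i)\to0$, proves the last assertion. ∎

### B.2 Proof of Proposition 2

We use the Radon transform representation of infinite-width networks, as in Ongie et al. (2020). Let $\mathcal N$ be the space of functions
$$
W\mapsto\int_{\mathbb S^d}(\langle a,W\rangle+b)_+^2\,d\nu(a,b)
$$
with $\nu$ a finite signed measure. Define the norm as the infimum of the total variation of $\nu$. This space is closed under absolutely summable series. It contains all polynomials of degree at most two, because $s^2=s_+^2+(-s)_+^2$.

Let $\varphi\in C_c^\infty(\mathbb R^q)$. By multiplying by bumps in extra variables and then setting those variables to zero, we may assume that $q\ge3$ is odd. The inversion formula in odd dimension (Helgason, 1999, Chapter I, §3) states that
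$$
\varphi(x)=\int_{\mathbb S^{q-1}}g_u(\langle u,x\rangle)\,du,\qquad g_u(s)=C_q\,\partial_s^{q-1}\int_{\langle u,x\rangle=s}\varphi,
$$
for a constant $C_q$. The functions $g_u(s)$ are smooth in $(u,s)$ and supported in one bounded interval. Also $g_u(s)=\frac12\int(s-v)_+^2g_u'''(v)\,dv$. Substituting $x=AW+c$ and normalizing the coefficients gives
$$
\|\varphi(A\,\cdot+c)\|_{\mathcal N}\le C_\varphi(1+\|A\|+\|c\|)^2. \tag{10}
$$

Each of $a_j$ and $a_j(\chi_j-1)$ is $2^{-j}w_j^p$ times a fixed compactly supported smooth function, composed with an affine map whose coefficients are $O(1/w_j)$. By (10), their norms are $O(2^{-j}w_j^{p-2})$, which is summable.

The function $D_j-1$ is smooth and compactly supported in $y$. When choosing $\tau_j$, we may therefore also require $\|\tau_jD_j\|_{\mathcal N}\le2^{-j}$ for all configurations.

The remaining part of $f$ is a quadratic polynomial plus finitely many functions covered by (10). Hence $f\in\mathcal N$. Take a representing measure $\nu$, let $\kappa$ be its total variation, draw $(a,b)$ from $|\nu|/\kappa$, and set $z=d\nu/d|\nu|$. ∎
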